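# An elementary proof of the oracle inequality for the density of a bidimensional random effect

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ independent stationary diffusions, observed on $[0,T]$, whose drift is linear in two random effects. Dion and Genon-Catalot (2015) stated an oracle inequality for an adaptive kernel estimator of the square-integrable density of these effects. We give a short self-contained proof, with the same penalty, the same conditions on the kernel and the bandwidths, and weaker moment assumptions. It uses neither Talagrand's inequality nor their $L^2$ bound on the estimated effects. We also show that this $L^2$ bound is false as stated in the first version of their paper, and we prove it after changing one moment condition.

**AMS Subject Classification** 62G07, 62M05, 60E15

**Keywords** Bandwidth selection, martingale, oracle inequality, random effects, stochastic differential equations.

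## 1. Introduction

In a mixed-effects diffusion model, all subjects follow the same equation, each with its own unobserved parameter. The density of this parameter can be recovered by estimating the parameter on each path and then smoothing the estimates. This was done for a scalar effect by Comte *et al.* (2013) and Dion (2014); see Delattre (2020) for a survey. Dion and Genon-Catalot (2015), hereafter DGC, treat the model

$$dX_j(t)={}^tb(X_j(t))\,\phi_j\,dt+\sigma(X_j(t))\,dW_j(t),\qquad X_j(0)=\gamma_j,\qquad j=1,\dots,N. \tag{1}$$

Here $b={}^t(b_1,b_2)$ and $\sigma$ are known. The pairs $(\phi_j,\gamma_j)$ are i.i.d. and independent of the independent Brownian motions $W_j$, and $\phi_j\in\mathbb R^2$ has an unknown density $f$.

The theorem of DGC (their Theorem 6) is an oracle inequality for a bandwidth chosen by the rule of Goldenshluger and Lepski (2011). Their route has two stages. The first is a bound of order $1/T$ on the quadratic risk of the estimated effects (their Proposition 1), based on fourth moments of additive functionals and on an expansion of an inverse matrix. For the second they refer to the scalar case in Dion (2014). The standard tool at that stage is Talagrand's inequality, in the form given by Klein and Rio (2005); see *e.g.* Lacour and Massart (2015).

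We simplify both stages. Two translates of a kernel are at bounded distance in $L^2$, so only the *first moment of a truncated error* matters. This moment is controlled by one eigenvalue comparison and Itô's isometry. Next, the stochastic error of the density estimator is dominated, path by path, by a constant plus a *real martingale*, and this replaces Talagrand's inequality.

Several ideas are borrowed. The reduction of a Hilbert norm to a real martingale is explained by Rakhlin and Sridharan (2015), and the potential we use for it comes from the minimax strategy of Abernethy *et al.* (2008). The Poisson equation is used as in Genon-Catalot and Larédo (2014) and DGC. The final comparison of estimators is that of Goldenshluger and Lepski.

Proposition 1 of DGC, their main result on the individual effects, cannot be proved as printed: we give a counterexample. We prove a corrected version, which yields the printed statement in their two examples. The oracle inequality needs no additional assumption. All references to DGC are to version 1 of the preprint, and we make no claim about later versions.

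Section 2 lists the assumptions. The results on the effects are stated in Section 3 and the oracle inequality in Section 4. After some remarks in Section 5, Section 6 gives the complete proof of the oracle inequality. The Appendix concerns only the quadratic risk of the effects.

## 2. Notation and assumptions

We write $|\cdot|$ for the Euclidean norm of vectors and the Frobenius norm of matrices. The norm of $L^p(\mathbb R^2)$ is $\|\cdot\|_p$, and $\|\cdot\|=\|\cdot\|_2$. The index $j$ is dropped when a single path is involved.

**2.1. Assumptions on the model.** These are the assumptions of DGC. Put $g=b\,{}^tb/\sigma^2$.

**(A1)** $b_1$ and $b_2$ are Lipschitz, and $\sigma$ is Hölder with exponent at least $1/2$.

**(A2)** There are an open set $\Phi\subset\mathbb R^2$ and an open interval $I$, on which $\sigma^2>0$, with the following property. For $\varphi\in\Phi$, the integral of $s_\varphi(x)=\exp(-2\int_{x_0}^x{}^tb\,\varphi/\sigma^2)$, where $x_0\in I$, diverges at both ends of $I$, and $1/(\sigma^2s_\varphi)$ is integrable on $I$. We denote by $\pi_\varphi$ the probability density on $I$ proportional to $1/(\sigma^2s_\varphi)$.

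**(A3)** $(\phi,\gamma)$ has density $f(\varphi)\pi_\varphi(x)$ on $\Phi\times I$.

**(A4)** $\pi_\varphi(\operatorname{Tr}g)<\infty$ for all $\varphi\in\Phi$.

**(A5)** The matrix $L=\pi_\phi(g)$ is almost surely invertible.

Thus, given $\phi$, the process $X$ is a stationary diffusion in $I$ with marginal $\pi_\phi$. We denote by $\lambda>0$ the smallest eigenvalue of $L$.

**2.2. Moment assumptions.** As in DGC, $H_\varphi$ is a matrix-valued $\mathcal C^2$ solution on $I$ of

$$\tfrac12\sigma^2H_\varphi''+({}^tb\,\varphi)H_\varphi'=\pi_\varphi(g)-g .$$

Since $|L^{-1}|=|L|/\det L$, the moment conditions of DGC read:

**(M1)** $\mathbb E[\,|L^{-1}|^2\operatorname{Tr}L\,]<\infty$.

**(M2)** $\mathbb E[\,|L^{-1}|^4\operatorname{Tr}\pi_\phi(g^2)\,]<\infty$.

**(M3)** $\mathbb E[\,|\phi|^2(L_{11}^{-2}+L_{22}^{-2})\,\pi_\phi(|H_\phi|^2+|\sigma H_\phi'|^2)\,]<\infty$.

**(M4)** $\mathbb E[\,\pi_\phi(|H_\phi|^4+|\sigma H_\phi'|^4)\,]<\infty$.

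For the oracle inequality we only need:

**(A6)** $\mathbb E[(1+\operatorname{Tr}L)/\lambda^2]<\infty$ and $\mathbb E[\pi_\phi(|H_\phi|^2+|\sigma H_\phi'|^2)]<\infty$.

This follows from (M2) and (M4). Indeed, $1/\lambda\le|L^{-1}|$, and since $g$ has rank at most one,

$$\operatorname{Tr}\pi_\phi(g^2)=\pi_\phi\big((\operatorname{Tr}g)^2\big)\ge(\operatorname{Tr}L)^2\ge\lambda^2 . \tag{2}$$

Hence (M2) makes $(\operatorname{Tr}L/\lambda^2)^2$ and $\lambda^{-2}$ integrable. The second half of (A6) follows from (M4) by Jensen's inequality.

## 3. Random effect estimation

**3.1. The estimator.** Set

$$U=\int_0^T\frac b{\sigma^2}(X(s))\,dX(s),\qquad V=\int_0^Tg(X(s))\,ds,\qquad M=\int_0^T\frac b\sigma(X(s))\,dW(s),$$

so that $U=V\phi+M$. Let $\mu$ be the smallest eigenvalue of $V$ and fix $\kappa>0$. The estimator of DGC is

$$\widehat A=V^{-1}U\ \text{ on }B=\{\mu\ge\kappa\sqrt T\},\qquad \widehat A=0\ \text{ on }B^c .$$

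**3.2. Truncated risk.** The following bound is all that density estimation requires.

**Proposition 1.** *Assume (A1)–(A6). For each $\rho>0$ there is a finite constant $C$ such that, for all $T\ge1$,*

$$\mathbb E\big[\,|\widehat A-\phi|\wedge\rho\,\big]\le\sqrt{C/T}. \tag{3}$$

An explicit value of $C$ is given in (10).

**3.3. Quadratic risk.** Proposition 1 of DGC asserts that (A1)–(A5) and (M1)–(M4) imply

$$\mathbb E|\widehat A-\phi|^2\le C/T. \tag{4}$$

This is true once (M3) is replaced by

**(M3′)** $\mathbb E\big[\,|\phi|^2\lambda^{-2}\big(1+\pi_\phi(|\sigma H_\phi'|^2)\big)\big]<\infty$.

**Proposition 2.** *Under (A1)–(A5), (M2), (M3′) and (M4), there is a finite $C$ such that (4) holds for all $T>0$.*

**Proposition 3.** *There is a model satisfying (A1)–(A5) and (M1)–(M4), with $f$ bounded, in which $\liminf_{T\to\infty}T^{3/4}\,\mathbb E|\widehat A-\phi|^2>0$ for every $\kappa>0$.*

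In the Ornstein–Uhlenbeck model, and in the Cox–Ingersoll–Ross model on the parameter range used by DGC, (M3′) follows from their conditions (Appendix A.3).

## 4. Nonparametric estimation

**4.1. Kernel estimators.** Let $K\in\mathcal C^1(\mathbb R^2)$ be integrable with integral $1$, and suppose that $K$, $\partial_1K$ and $\partial_2K$ belong to $L^2(\mathbb R^2)$. Put

$$k=\|K\|_1\ge1,\qquad \|\nabla K\|^2=\|\partial_1K\|^2+\|\partial_2K\|^2 .$$

For $h=(h_1,h_2)$, let $K_h(x)=K(x_1/h_1,x_2/h_2)/(h_1h_2)$ and

$$f_h=K_h\star f,\qquad \widehat f_h=\frac1N\sum_{j=1}^NK_h(\cdot-\widehat A_j),\qquad \widehat f_{h,h'}=K_{h'}\star\widehat f_h=\widehat f_{h',h}.$$

**4.2. Bandwidth selection and oracle inequality.** Let $\mathcal H=\mathcal H_{N,T}$ be a finite nonempty set of bandwidths. Following DGC, we assume that every $h\in\mathcal H$ satisfies

$$0<h_1,h_2<1,\qquad \frac1{h_1h_2}\le N,\qquad \frac1{h_1^3h_2}\le T,\qquad\frac1{h_1h_2^3}\le T, \tag{5}$$

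and that

$$\sum_{h\in\mathcal H}(h_1h_2)^{-1/2}e^{-c/\sqrt{h_1h_2}}\le\Sigma(c)<\infty\qquad\text{for all }c>0. \tag{6}$$

The function $\Sigma$ does not depend on $(N,T)$ and may be taken nonincreasing. Define

$$a_h=\|K_h\|=\frac{\|K\|}{\sqrt{h_1h_2}},\qquad \ell_h^2=\|\nabla K\|^2\Big(\frac1{h_1^3h_2}+\frac1{h_1h_2^3}\Big).$$

The penalty and the selection rule of DGC are

$$v(h)=k^2\Big(\kappa_1\frac{a_h^2}N+\kappa_2\frac{C\ell_h^2}T\Big),\qquad \Gamma(h)=\max_{h'\in\mathcal H}\big(\|\widehat f_{h,h'}-\widehat f_{h'}\|^2-v(h')\big)_+,$$

$$\widehat h\in\operatorname*{argmin}_{h\in\mathcal H}\{\Gamma(h)+v(h)\}.$$

**Theorem 4.** *Assume (A1)–(A6), $f\in L^2(\mathbb R^2)$, (5) and (6). Let $C$ be any constant for which (3) holds, at the given $T$, with $\rho=2\|K\|/\|\nabla K\|$. If $\kappa_1\ge40$ and $\kappa_2\ge10$, then*

$$\mathbb E\|\widehat f_{\widehat h}-f\|^2\le C_1\min_{h\in\mathcal H}\big\{\|f-f_h\|^2+v(h)\big\}+\frac{C_2}N,$$

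*where, with $m=k\|f\|+\sqrt{2C}\,\|\nabla K\|+\|K\|$,*

$$C_1=132\,k^2,\qquad C_2=52800\,k^2m^2\,\Sigma\Big(\frac{\|K\|}{100\,m}\Big).$$

This contains Theorem 6 of DGC. Their assumptions imply (A6), any constant satisfying (4) satisfies (3) by Jensen's inequality, and $40$ and $10$ are the thresholds they announce. Moreover, (5) forces $T>1$. So Proposition 1 supplies an admissible $C$, independent of $N$ and $T$, even when (4) fails.

DGC express $C_2$ through $\|K\|_{4/3}$ rather than $\|K\|$. The same can be done here, because

$$\|K\|_{4/3}^2/k\le\|K\|\le k+\|\nabla K\|.$$

The first inequality is Hölder's. The second follows by splitting Plancherel's integral at the unit circle.

## 5. Concluding remarks

The quadratic loss charges $|\phi|^2$ to each path rejected by the cut-off, and this is why (4) can fail. The density estimator moves by at most $2\|K_h\|/N$ for such a path, however large $\phi$ is. The truncated loss in (3) reflects this.

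The proof of Theorem 4 uses the diffusion model only through (3) and the fact that the pairs $(\phi_j,\widehat A_j)$ are i.i.d. It therefore applies to any preliminary estimators with these two properties. As in DGC, the constant $C$ in the penalty depends on the unknown law of the effects, and we do not study its estimation.

## 6. Proofs

**6.1. An auxiliary inequality.** Bounds of the following kind are known consequences of Talagrand's inequality. We prove this one directly.

**Lemma 5.** *Let $Y_1,\dots,Y_N$ be i.i.d. in $L^2(\mathbb R^2)$, with average $\bar Y$. Suppose that $\|Y_1\|\le a$, that $\mathbb E|\langle\theta,Y_1\rangle|\le m$ whenever $\|\theta\|\le1$, and that $0<a\le m\sqrt N$. Then*

$$\mathbb E\Big(\|\bar Y-\mathbb EY_1\|-a\sqrt{5/N}\Big)_+^2\le\frac{100\,m^2}N\,e^{-a/(100m)} .$$

*Proof.* Let $\xi_n=Y_n-\mathbb EY_n$, $S_n=\xi_1+\dots+\xi_n$, $S_0=0$, and

$$r_n=\sqrt{\|S_n\|^2+4a^2(N-n)},\qquad \eta_n=\langle S_{n-1}/r_{n-1},\,\xi_n\rangle .$$

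As $\|\xi_n\|\le2a$, expanding $\|S_n\|^2$ gives $r_n^2\le r_{n-1}^2+2r_{n-1}\eta_n$. Hence

$$r_n\le\frac{r_n^2+r_{n-1}^2}{2r_{n-1}}\le r_{n-1}+\eta_n,$$

and summing over $n$ yields

$$\|S_N\|\le2a\sqrt N+\eta_1+\dots+\eta_N. \tag{7}$$

Given $Y_1,\dots,Y_{n-1}$, the vector $\theta=S_{n-1}/r_{n-1}$ is fixed and has norm at most $1$. So $\eta_n$ is conditionally centred, is bounded by $2a$, and has conditional variance at most $am$, because $\langle\theta,Y_n\rangle^2\le a|\langle\theta,Y_n\rangle|$.

Take $t=1/(10m\sqrt N)$, so that $|t\eta_n|\le1$. Since $e^x\le1+x+x^2$ on $[-1,1]$, successive conditioning gives $\mathbb Ee^{t(\eta_1+\dots+\eta_N)}\le e^{Nt^2am}$. Using (7), $\sqrt5-2>1/5$ and $x_+^2\le t^{-2}e^{tx}$, we obtain

$$\mathbb E\big(\|S_N\|-a\sqrt{5N}\big)_+^2\le t^{-2}e^{Nt^2am-ta\sqrt N/5}=100\,m^2N\,e^{-a/(100m)} .$$

Divide by $N^2$. $\square$

**6.2. Proof of Proposition 1.** Put $D=|V-TL|/\sqrt T$. Itô's formula, applied given $\phi$, reads

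$$V-TL=H_\phi(X(0))-H_\phi(X(T))+\int_0^T(\sigma H_\phi')(X(s))\,dW(s). \tag{8}$$

By stationarity and Itô's isometry, $\mathbb E[\,|M|^2\mid\phi\,]=T\operatorname{Tr}L$ and, for $T\ge1$,

$$\mathbb E[D^2]^{1/2}\le\delta:=2\,\mathbb E[\pi_\phi(|H_\phi|^2)]^{1/2}+\mathbb E[\pi_\phi(|\sigma H_\phi'|^2)]^{1/2}.$$

Evaluating the quadratic form of $TL$ at a unit eigenvector of $V$ for the eigenvalue $\mu$ gives

$$T\lambda\le\mu+\sqrt T\,D .$$

On $B$, the right side is at most $\mu(\kappa+D)/\kappa$, and $|\widehat A-\phi|=|V^{-1}M|\le|M|/\mu$. On $B^c$, the right side is at most $\sqrt T(\kappa+D)$. Therefore, for every $T>0$,

$$|\widehat A-\phi|\,\mathbf 1_B\le\frac{\kappa+D}{\lambda\sqrt T}\cdot\frac{|M|}{\kappa\sqrt T},\qquad\qquad \mathbf 1_{B^c}\le\frac{\kappa+D}{\lambda\sqrt T}. \tag{9}$$

Since $|\widehat A-\phi|\wedge\rho\le|\widehat A-\phi|\mathbf 1_B+\rho\mathbf 1_{B^c}$, the Cauchy–Schwarz inequality gives (3) with

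$$\sqrt C=(\kappa+\delta)\Big(\kappa^{-1}\,\mathbb E[\lambda^{-2}\operatorname{Tr}L]^{1/2}+\rho\,\mathbb E[\lambda^{-2}]^{1/2}\Big). \tag{10}$$

This is finite by (A6). $\square$

**6.3. Proof of Theorem 4.**

• *Control of $\widehat f_h-f_h$.* Fix $h\in\mathcal H$. For $y,z\in\mathbb R^2$,

$$\|K_h(\cdot-y)-K_h(\cdot-z)\|\le\ell_h\,(|y-z|\wedge\rho).$$

Indeed, integrating the gradient along the segment from $y$ to $z$ bounds the left side by $\|\nabla K_h\|\,|y-z|\le\ell_h|y-z|$. The left side is also at most $2a_h$, and $2a_h\le\rho\,\ell_h$ because $h_1,h_2<1$.

Let $Y_j=K_h(\cdot-\widehat A_j)$ and $Y^\circ=K_h(\cdot-\phi_1)$. By (3) and (5),

$$\mathbb E\|Y_1-Y^\circ\|\le\ell_h\sqrt{C/T}\le\sqrt{2C}\,\|\nabla K\|. \tag{11}$$

For $\|\theta\|\le1$, Young's inequality gives $\mathbb E|\langle\theta,Y^\circ\rangle|\le\langle|\theta|,|K_h|\star f\rangle\le k\|f\|$. Together with (11), this shows that $\mathbb E|\langle\theta,Y_1\rangle|\le m$. Also $\|Y_1\|=a_h\le m\sqrt N$ by (5). Thus Lemma 5 applies to each $\widehat f_h=\bar Y$. Set

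$$Z=\max_{h\in\mathcal H}\Big(\|\widehat f_h-\mathbb E\widehat f_h\|-a_h\sqrt{5/N}\Big)_+ .$$

Bounding the maximum of the squares by their sum and using (6), we get

$$\mathbb EZ^2\le\frac{100\,m^2}N\,\Sigma\Big(\frac{\|K\|}{100\,m}\Big). \tag{12}$$

Since $\mathbb EY^\circ=f_h$, (11) also gives $\|\mathbb E\widehat f_h-f_h\|\le\ell_h\sqrt{C/T}$. Hence, for all $h\in\mathcal H$,

$$\|\widehat f_h-f_h\|\le\varepsilon_h+Z,\qquad \varepsilon_h:=a_h\sqrt{5/N}+\ell_h\sqrt{C/T}. \tag{13}$$

By the Cauchy–Schwarz inequality,

$$k^2\varepsilon_h^2\le\Big(\frac5{\kappa_1}+\frac1{\kappa_2}\Big)v(h)\le\frac9{40}\,v(h). \tag{14}$$

• *Comparison of the estimators.* Fix $h\in\mathcal H$ and put $\Delta=\|f-f_h\|+2Z$. For $h'\in\mathcal H$,

$$\widehat f_{h,h'}-\widehat f_{h'}=K_h\star(\widehat f_{h'}-f_{h'})-(\widehat f_{h'}-f_{h'})+K_{h'}\star(f_h-f).$$

By Young's inequality, (13) and $k\ge1$, its norm is at most $2k\varepsilon_{h'}+k\Delta$. By (14) and $(x+y)^2\le\frac{10}9x^2+10y^2$, its squared norm is at most $v(h')+10k^2\Delta^2$. Thus

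$$\Gamma(h)\le10k^2\Delta^2 .$$

Moreover, $\|\widehat f_h-f\|^2\le(\varepsilon_h+\Delta)^2\le v(h)+2\Delta^2$. The definitions of $\Gamma$ and $\widehat h$ now give

$$\begin{aligned}
\|\widehat f_{\widehat h}-f\|^2
&\le3\|\widehat f_{\widehat h}-\widehat f_{h,\widehat h}\|^2+3\|\widehat f_{\widehat h,h}-\widehat f_h\|^2+3\|\widehat f_h-f\|^2\\
&\le3\big(\Gamma(h)+v(\widehat h)\big)+3\big(\Gamma(\widehat h)+v(h)\big)+3v(h)+6\Delta^2\\
&\le6\Gamma(h)+9v(h)+6\Delta^2\\
&\le132\,k^2\|f-f_h\|^2+9v(h)+528\,k^2Z^2 .
\end{aligned}$$

Take expectations, use (12), and minimise over $h$. $\square$

## Appendix

**A.1. Proof of Proposition 2.** We use two classical facts.

- A stationary scalar diffusion as in (A2) has a symmetric transition density with respect to its speed measure. Its law on $[0,T]$ is therefore invariant under time reversal (Itô and McKean, 1965, Section 4.11).
- A real continuous local martingale $Q$ starting from $0$ satisfies $\mathbb E|Q_T|^p\le c_p\,\mathbb E\langle Q\rangle_T^{p/2}$ for $p>0$. This is the Burkholder–Davis–Gundy inequality (Revuz and Yor, 1999, Chapter IV).

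Work given $\phi$, and let $Q_T$ be the stochastic integral in (8). We remove the boundary terms by the device of Lyons and Zheng (1988). Time reversal leaves $V$ unchanged and swaps $X(0)$ and $X(T)$. So the two matrices

$$V-TL\pm\big(H_\phi(X(T))-H_\phi(X(0))\big)$$

both have the law of $Q_T$, and their average is $V-TL$. Convexity, the second fact applied to each entry, and Jensen's inequality in time give, for $p=2,4$ and all $T>0$,

$$\mathbb E[D^p\mid\phi]\le T^{-p/2}\,\mathbb E[\,|Q_T|^p\mid\phi\,]\le c\,\pi_\phi(|\sigma H_\phi'|^p),$$

where $c$ is numerical. The last two arguments also give $\mathbb E[\,|M|^4\mid\phi\,]\le c\,T^2\pi_\phi((\operatorname{Tr}g)^2)$. Squaring both inequalities in (9), we obtain

$$T\,\mathbb E|\widehat A-\phi|^2\le\frac1{\kappa^2}\,\mathbb E[(\kappa+D)^4]^{1/2}\,\mathbb E\Big[\frac{|M|^4}{T^2\lambda^4}\Big]^{1/2}+\mathbb E\Big[\frac{|\phi|^2(\kappa+D)^2}{\lambda^2}\Big].$$

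The three expectations are bounded uniformly in $T$, by (M4), by (M2) with (2), and by (M3′) respectively. $\square$

**A.2. Proof of Proposition 3.** Let $x^\pm=\max(\pm x,0)$. Take $\sigma=1$, $I=\mathbb R$, $b(x)={}^t(-x^+,x^-)$ and

$$\Phi=\{\varphi:\ 1<\varphi_1<\varphi_2<2\varphi_1\},\qquad f(\varphi)=\tfrac72\,\varphi_1^{-11/2}\,\mathbf 1_\Phi(\varphi).$$

Then $R=\phi_1$, the first coordinate of $\phi$, has density $\frac72r^{-9/2}$ on $(1,\infty)$, so that $\mathbb ER^2<\infty$. We have

$$\pi_\varphi(x)\propto e^{-\varphi_1(x^+)^2-\varphi_2(x^-)^2},\qquad g(x)=\operatorname{diag}\big((x^+)^2,(x^-)^2\big).$$

With $\gamma$ chosen as in (A3), assumptions (A1)–(A5) hold. In what follows, the constants in $\lesssim$ and $\asymp$ do not depend on $\phi$, $x$ or $T$. Gaussian integration gives $\pi_\phi(|x|^p)\lesssim R^{-p/2}$ for each fixed $p\geq0$. It also shows that $L$ is diagonal, with $L_{11}\asymp L_{22}\asymp1/R$.

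The Poisson equation is solved by $H_\phi(0)=0$ and

$$H_\phi'(x)=\frac2{\pi_\phi(x)}\int_x^\infty(g-L)\,\pi_\phi=-\frac2{\pi_\phi(x)}\int_{-\infty}^x(g-L)\,\pi_\phi .$$

Use the first expression for $x\ge0$ and the second for $x\le0$. Moving a further distance $u$ away from the origin multiplies $\pi_\phi$ by at most $e^{-Ru^2}$. Hence

$$|H_\phi'(x)|\lesssim\int_0^\infty(x^2+u^2+R^{-1})\,e^{-Ru^2}du\lesssim R^{-3/2}(1+Rx^2).$$

It follows that $\pi_\phi(|H_\phi'|^p)\lesssim R^{-3p/2}$ and $\pi_\phi(|H_\phi|^p)\lesssim R^{-2p}$. The variables inside the expectations in (M1)–(M4) are thus $\lesssim R$, $R^2$, $R$ and $R^{-6}$ respectively. All four conditions hold.

On the other hand, Markov's inequality gives, for some constant $c_0$,

$$\mathbb P(B\mid\phi)\le\mathbb P(V_{11}\ge\kappa\sqrt T\mid\phi)\le\frac{\sqrt T\,L_{11}}\kappa\le\frac{c_0\sqrt T}{\kappa R}.$$

Since $\widehat A=0$ on $B^c$, for large $T$ we get

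$$\mathbb E|\widehat A-\phi|^2\ge\frac12\,\mathbb E\big[R^2\,\mathbf 1_{\{R\ge2c_0\sqrt T/\kappa\}}\big]=\frac76\Big(\frac\kappa{2c_0}\Big)^{3/2}T^{-3/4}.\qquad\square$$

The step of DGC that fails in this example is the bound on their term $\mathbb T_\beta$ (their Section 7.2), where a square is missing on the inverse eigenvalue. With the square restored, the moment required is of the order of $\mathbb ER^4=\infty$. Their proof also identifies $B^c$ with $\{V\le\kappa\sqrt T I_2\}$, which is not valid for the matrix order.

**A.3. The two examples of DGC.** Take $b(x)={}^t(1,-x)$, and let $\phi_1,\phi_2$ denote the coordinates of $\phi$. Put

$$z=\phi_1/\phi_2,\qquad \tau=\operatorname{Tr}L,\qquad q=\pi_\phi(|\sigma H_\phi'|^2).$$

Under (M4), $H_\phi'$ is uniquely determined. Indeed, the entries of two choices differ by multiples of $s_\phi$, and $\pi_\phi(\sigma^2s_\phi^2)=\infty$ by (A2). We use $1/\lambda\asymp\tau/\det L$, and constants may now depend on the parameter $\sigma_0>0$.

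*Ornstein–Uhlenbeck model*, with $\sigma(x)=\sigma_0$ and $\phi_2>0$. Here $\pi_\phi=\mathcal N(z,\sigma_0^2/(2\phi_2))$, so $\tau\asymp1+z^2+1/\phi_2$ and $\det L\asymp1/\phi_2$. Furthermore,

$$H_\phi'(x)=\frac1{\sigma_0^2\phi_2}\begin{pmatrix}0&-1\\-1&x+z\end{pmatrix}.$$

Thus $1/\lambda\asymp\tau\phi_2$, $q\lesssim\tau/\phi_2^2$ and $|\phi|^2q\lesssim\tau^2$.

*Cox–Ingersoll–Ross model*, with $\sigma(x)=\sigma_0\sqrt{x^+}$, $\phi_1>\sigma_0^2$ and $\phi_2>0$. This range contains the one on which DGC apply their Proposition 1. Here $\pi_\phi(x)=z$ and $\pi_\phi(1/x)=2\phi_2/(2\phi_1-\sigma_0^2)$ are the means of $x$ and $1/x$, so $\tau\asymp z+1/z$ and $\det L\asymp1/\phi_1$. Furthermore,

$$H_\phi'(x)=\frac1{\sigma_0^2}\operatorname{diag}\Big(\frac{-2}{(2\phi_1-\sigma_0^2)\,x},\ \frac1{\phi_2}\Big).$$

Thus $1/\lambda\asymp\tau\phi_1\gtrsim\tau$, $q\lesssim1/(z\phi_1^2)+z/\phi_2^2$ and $|\phi|^2q\lesssim\tau^3$.

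In both models it follows that $\tau\gtrsim1$, $1+|\phi|\lesssim1/\lambda$ and $|\phi|^2q\lesssim\tau^2/\lambda^2$. Hence

$$|\phi|^2\lambda^{-2}(1+q)\lesssim\tau^2\lambda^{-4}.$$

The right side is integrable by (M2) and (2). So (M3′) holds, and Proposition 2 gives (4) under the assumptions printed in DGC.
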